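# A Short Proof of the Uniform Cramér–Rao Bound for Vector Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eldar's uniform Cramér–Rao lower bound (UCRLB) limits the total variance of an estimator whose bias gradient has bounded weighted Frobenius or spectral norm. Under the usual Cramér–Rao regularity conditions, we prove both forms by expanding one square. The argument needs no Lagrangian, matrix differentiation, or previously established variance bound. It also identifies the cases of equality and shows that the bounds are attained in the linear Gaussian model. The Frobenius bound is obtained for arbitrary Fisher information and the spectral bound, as in the original, for nonsingular Fisher information.**

**As an application, we characterize when a local penalized maximum likelihood (PML) estimator asymptotically attains the UCRLB, for smooth iid models with real parameters and under a rate condition on the penalty weight.**

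***Index Terms*—Biased estimation, bias gradient, Cramér–Rao bound, penalized maximum likelihood, Tikhonov regularization.**

## I. Introduction

Regularized estimators accept some bias in exchange for a lower variance. To judge such an estimator, one needs to know how much variance any method could save at the same cost in bias.

The biased Cramér–Rao lower bound (CRLB) [1] answers this question when the gradient of the bias is prescribed. Hero, Fessler, and Usman [2] prescribed only a bound on its norm, and obtained the UCRLB for a scalar function of the parameters. The main result of Eldar [3, Theorems 1 and 2] is the UCRLB for the whole parameter vector, with the bias gradient matrix measured in a weighted Frobenius or spectral norm.

The proof in [3] takes the biased CRLB as given and minimizes it over matrices. In the Frobenius case it differentiates a Lagrangian, applies the matrix inversion lemma, and invokes the Karush–Kuhn–Tucker conditions. In the spectral case it relaxes the constraint to finitely many directions, determines which multipliers of a second Lagrangian vanish, and then checks the discarded constraints. Attainment is a separate computation.

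Here we compare the estimator directly with a linear function of the score. The comparison is a single identity, Lemma 1. One substitution in it gives the Frobenius bound as a sum of three nonnegative terms, and another gives the spectral bound in its closed form. The same identity settles equality and attainment. Since the first substitution does not invert the Fisher information, it also covers the singular case, which [3] leaves open.

The ingredients are classical. Expanding a square around the score is the geometric proof of the CRLB; see Lenstra [4]. Showing that a cross term is nonnegative is the usual way to certify a convex minimum. The bounds and the optimal estimators are those of [3], and our parameter $\alpha$ is the multiplier used there. Singular information is treated for the scalar UCRLB in [2], and for a prescribed bias in, e.g., [5]. Our contribution is the combination of these ingredients into a direct proof.

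Section II gives the identity, and Sections III and IV deduce the two bounds. This completes the proof of the main result. Section V treats the linear Gaussian model. Section VI applies the identity to the PML estimator and explains why the asymptotic statements in [3] need small corrections. Section VII gives a non-Gaussian example.

Throughout, $(\cdot)^*$ is the conjugate transpose, and $X\succeq0$ means that $X$ is Hermitian and nonnegative definite. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Derivatives in complex parameters are Wirtinger derivatives.

## II. Comparison with the Score

Let $y$ have density $p(y;x_0)$, where $x_0$ is an unknown vector in $\mathbb R^m$ or $\mathbb C^m$. The score and the Fisher information are

$$s=\left(\frac{\partial\log p(y;x_0)}{\partial x}\right)^*,\qquad J=E\{ss^*\}.$$

For an estimator $\hat x$, let $D$ be the gradient at $x_0$ of the bias $E_x\{\hat x\}-x$. Put $e=\hat x-E\{\hat x\}$, so that the total variance is $C=E\|e\|^2$. We may suppose that $C$ is finite.

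We assume the usual regularity conditions: $J$ is finite, and $\int p\,dy$ and $\int\hat x\,p\,dy$ can be differentiated under the integral sign. They give $E\{s\}=0$ and $E\{\hat xs^*\}=I+D$, and hence

$$E\{es^*\}=I+D. \tag{1}$$

This is the only property of the estimator that we use. For an $m\times m$ matrix $K$, the values of $D$ and $C$ that correspond to $e=Ks$ are

$$D_K=KJ-I,\qquad C_K=\operatorname{Tr}(KJK^*).$$

*Lemma 1:* Let $e$ be any square-integrable random vector satisfying (1), and let $C=E\|e\|^2$. Then, for every $K$,

$$C-C_K=E\|e-Ks\|^2+2\operatorname{Re}\operatorname{Tr}\big((D-D_K)K^*\big). \tag{2}$$

*Proof:* Put $r=e-Ks$. Then $E\{rs^*\}=D-D_K$ by (1), and

$$E\|Ks+r\|^2=C_K+E\|r\|^2+2\operatorname{Re}\operatorname{Tr}\big(E\{rs^*\}K^*\big).\qquad\square$$

If $J$ is nonsingular, the choice $K=(I+D)J^{-1}$ makes the last term of (2) vanish. This gives the biased CRLB in the form

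$$C=C(D)+E\|e-(I+D)J^{-1}s\|^2,\qquad C(D):=\operatorname{Tr}\big((I+D)J^{-1}(I+D)^*\big). \tag{3}$$

For any matrix $D$, the vector $e=(I+D)J^{-1}s$ satisfies (1) and has $E\|e\|^2=C(D)$. Every bound below therefore holds for $C(D)$ as well as for $C$. The former is the version stated in [3].

## III. The Frobenius Bound

Let $W\succeq0$, and measure the bias gradient by the seminorm

$$\|D\|_W^2=\operatorname{Tr}(DWD^*)=\operatorname{Tr}(D^*DW).$$

For $\alpha>0$, put

$$B=(I+\alpha WJ)^{-1},\qquad K=\alpha BW. \tag{4}$$

The inverse exists because $WJ$ has the same eigenvalues as $G=W^{1/2}JW^{1/2}\succeq0$.

The equation $B(I+\alpha WJ)=I$ says that $D_K=-B$. The last term of (2) is therefore

$$2\alpha\operatorname{Re}\operatorname{Tr}\big((D+B)WB^*\big)=\alpha\big(\|D+B\|_W^2+\|B\|_W^2-\|D\|_W^2\big),$$

and Lemma 1 becomes

$$\boxed{\,C-C_K=E\|e-Ks\|^2+\alpha\|D+B\|_W^2+\alpha\big(\|B\|_W^2-\|D\|_W^2\big).\,} \tag{5}$$

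If $\|D\|_W\le\|B\|_W$, all three terms are nonnegative. Thus $C\ge C_K$, with equality exactly when $e=Ks$ almost surely. This is the UCRLB.

To see which constraint levels $\gamma(\alpha)=\|B\|_W^2$ occur, let $u_i$ be orthonormal eigenvectors of $G$, with eigenvalues $\mu_i$. Since $(I+\alpha WJ)W^{1/2}=W^{1/2}(I+\alpha G)$, we have

$$\gamma(\alpha)=\sum_i\|BW^{1/2}u_i\|^2=\sum_i\frac{\|W^{1/2}u_i\|^2}{(1+\alpha\mu_i)^2}. \tag{6}$$

If $J$ is nonsingular, then $\mu_i>0$ whenever $W^{1/2}u_i\ne0$. For $W\neq0$, the function $\gamma(\alpha)$ then decreases continuously and strictly from $\operatorname{Tr}W$ to $0$.

Writing out $\gamma(\alpha)$ and $C_K$, and noting that $BW=(W^{-1}+\alpha J)^{-1}$ when $W$ is invertible, we obtain [3, Theorem 1].

***Theorem 1:*** Assume the regularity conditions of Section II, with $J$ possibly singular. Let $W\succeq0$ and $\alpha>0$. Every estimator with

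$$\operatorname{Tr}(D^*DW)\le\gamma(\alpha)=\operatorname{Tr}\big((I+\alpha WJ)^{-1}W(I+\alpha JW)^{-1}\big)$$

has total variance

$$C\ge\alpha^2\operatorname{Tr}\big((I+\alpha WJ)^{-1}WJW(I+\alpha JW)^{-1}\big).$$

Equality holds if and only if $e=Ks$ almost surely, with $K$ given by (4). For positive definite $W$, the two right-hand sides are, respectively,

$$\operatorname{Tr}\big((W^{-1}+\alpha J)^{-2}W^{-1}\big)\quad\text{and}\quad\alpha^2\operatorname{Tr}\big((W^{-1}+\alpha J)^{-2}J\big).$$

If $J$ is nonsingular, each $\gamma\in(0,\operatorname{Tr}W)$ equals $\gamma(\alpha)$ for exactly one $\alpha>0$.

At the level $\gamma=0$, the hypothesis holds for every $\alpha$, so we may let $\alpha\to\infty$ in the bound.

For singular $J$, the limit $\gamma_\infty$ of (6) may be positive. No estimator of finite variance has $\|D\|_W^2<\gamma_\infty$, because (5) gives $C\ge\alpha(\gamma_\infty-\|D\|_W^2)$ for all $\alpha$.

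## IV. The Spectral Bound

Now let $J$ be nonsingular, $S\succeq0$, and $\gamma\ge0$. The constraint is

$$\|DS\|^2=\max_{\|z\|=1}z^*SD^*DSz\le\gamma. \tag{7}$$

The matrices satisfying (7) form a nonempty closed convex set. On this set the strictly convex quadratic $C(\cdot)$ has a unique minimizer $\widehat D$, with value $C_{\min}$. By (3), $C\ge C(D)\ge C_{\min}$, and $C=C_{\min}$ exactly when $e=(I+\widehat D)J^{-1}s$ almost surely. It remains to evaluate $C_{\min}$.

### A. Weights That Commute with $J$

Suppose that $S=\sum_i\sigma_iq_iq_i^*$ and $J^{-1}=\sum_i\lambda_iq_iq_i^*$, with orthonormal $q_i$ and $\sigma_i>0$. Put

$$K=\sum_ik_iq_iq_i^*,\qquad k_i=\lambda_i\left(1-\frac{\sqrt\gamma}{\sigma_i}\right)_+, \tag{8}$$

where $t_+=\max(t,0)$. Then $D_Kq_i=-\min(1,\sqrt\gamma/\sigma_i)\,q_i$, so $D_K$ satisfies (7). Any $D$ satisfying (7) has $\|Dq_i\|\le\sqrt\gamma/\sigma_i$, and therefore

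$$\operatorname{Re}\operatorname{Tr}\big((D-D_K)K^*\big)=\sum_{i:\,k_i>0}k_i\left(\operatorname{Re}q_i^*Dq_i+\frac{\sqrt\gamma}{\sigma_i}\right)\ge0.$$

Lemma 1 gives $C(D)\ge C_K=C(D_K)$. Hence $\widehat D=D_K$ and

$$C_{\min}=C_K=\sum_i\lambda_i\left(1-\frac{\sqrt\gamma}{\sigma_i}\right)_+^2.$$

### B. General Weights

For a matrix $Z$ and a real number $t$, the quadratic form of $\begin{bmatrix}tI&Z^*\\Z&I\end{bmatrix}$ at $(a,b)$ is

$$t\|a\|^2-\|Za\|^2+\|Za+b\|^2.$$

The block matrix is thus nonnegative definite exactly when $\|Z\|^2\le t$.

Apply this to $Z=DS$, and to the column $g=\operatorname{vec}(J^{-1/2}(I+D)^*)$, for which $\|g\|^2=C(D)$. The definition of $C_{\min}$ becomes a semidefinite program, and we have [3, Theorem 2].

***Theorem 2:*** Assume the regularity conditions of Section II, with $J$ nonsingular. Let $S\succeq0$ and $\gamma\ge0$. Every estimator satisfying (7) has $C\ge C_{\min}$, where $C_{\min}$ is the minimum of $t$ over all $t$ and $X$ with

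$$\begin{bmatrix}t&g^*\\g&I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\gamma I&SX^*\\XS&I\end{bmatrix}\succeq0,\qquad g=\operatorname{vec}\big(J^{-1/2}(I+X)^*\big).$$

Equality holds if and only if $e=Ks$ almost surely, where $K=(I+\widehat D)J^{-1}$ and $\widehat D$ is the optimal $X$. If $S$ is positive definite and commutes with $J$, then

$$C_{\min}=\operatorname{Tr}\big((I-\sqrt\gamma\,S^{-1})^2PJ^{-1}\big),$$

where $P$ is the orthogonal projection onto the eigenvectors of $S$ with eigenvalue greater than $\sqrt\gamma$. For $S=I$, this is $(1-\sqrt\gamma)_+^2\operatorname{Tr}J^{-1}$.

## V. Attainment in the Linear Gaussian Model

Let $y=Hx_0+n$, where $n$ is zero-mean Gaussian (circular in the complex case) with positive definite covariance $Q$. Then $s=H^*Q^{-1}(y-Hx_0)$ and $J=H^*Q^{-1}H$. For every $K$, the estimator

$$\hat x=KH^*Q^{-1}y$$

has $e=Ks$, and so has bias gradient $D_K$ and total variance $C_K$. With the matrix $K$ of either theorem, it satisfies the constraint and attains the bound.

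For Theorem 1, with $H$ of any rank, this is the Tikhonov or ridge estimator [6]

$$\hat x=(WJ+\alpha^{-1}I)^{-1}WH^*Q^{-1}y.$$

For Theorem 2, with $H$ of full column rank, it is $I+\widehat D$ times the weighted least-squares estimator. When $S=I$, it is the shrunken estimator [7] with factor $(1-\sqrt\gamma)_+$.

## VI. Application to the PML Estimator

Nothing in this section is needed for Theorems 1 and 2. The parameters are now real, $y_1,\dots,y_N$ are iid with density $p(\cdot;x_0)$, and $s$ and $J$ refer to one observation. With $\ell=\log p$ and a penalty $R$, the penalized log-likelihood is

$$PL(x)=\sum_{i=1}^N\ell(y_i;x)-\beta_NR(x).$$

### A. Limiting Distribution

Let $\check x$ maximize $E\{\ell(y;x)\}-\beta_0R(x)$, where $\beta_0=\lim\beta_N/N$.

*Assumption 1:* On a ball about $\check x$, the functions $\ell(y;\cdot)$ and $R$ are three times differentiable. Their third derivatives are bounded by an integrable function of $y$ and by a constant, respectively.

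*Assumption 2:* The vector $v=\nabla\ell(y;\check x)$ is square integrable, and $A=-E\{\nabla^2\ell(y;\check x)\}+\beta_0\nabla^2R(\check x)$ exists and is positive definite.

*Assumption 3:* $\beta_N/N=\beta_0+o(N^{-1/2})$.

Define $\psi(y)=A^{-1}(v-E\{v\})$.

***Theorem 3:*** Under Assumptions 1–3, there is a closed ball $U$ about $\check x$ on which, almost surely for all large $N$, $PL$ has a unique maximizer $\hat x$. Moreover, $\sqrt N(\hat x-\check x)$ converges in distribution to $\mathcal N(0,E\{\psi\psi^*\})$.

*Proof:* See the Appendix. $\square$

This is narrower than [3, Theorem 3] in two respects, and neither restriction can simply be dropped.

First, [3] assumes only that $\beta_N/N\to\beta_0$. Take the model $\mathcal N(x,1)$ with $x_0=1$, $R(x)=x^2/2$, and $\beta_N=N+N^{3/4}$. Then $\check x=1/2$ and $\hat x=\bar y/(2+N^{-1/4})$, where $\bar y$ is the sample mean. Hence $\sqrt N(\hat x-\check x)\to-\infty$ in probability.

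Second, local assumptions do not control the global maximizer. The mixture $\frac12\mathcal N(0,1)+\frac12\mathcal N(x_1,x_2^2)$, with $x_2>0$ and $R=0$, satisfies them at $x_0=(1,1)$, yet its likelihood is unbounded [8]. Theorem 3 does apply to the global maximizer whenever that maximizer converges in probability to $\check x$.

### B. Asymptotic Attainment

Following [3], we take $E\|\psi\|^2/N$ as the asymptotic total variance and $D=\partial\check x/\partial x_0-I$ as the asymptotic bias gradient. As there, we assume that $\check x$ is differentiable in $x_0$ and that the stationarity equation

$$\int\nabla\ell(y;\check x)\,p(y;x_0)\,dy=\beta_0\nabla R(\check x)$$

may be differentiated under the integral sign. This gives $A\,\partial\check x/\partial x_0=E\{vs^*\}$. Since $E\{s\}=0$, it follows that

$$E\{\psi s^*\}=I+D.$$

Thus $e=\psi$ satisfies (1). The UCRLB for $N$ observations is $1/N$ times that for one, so the equality conditions of Theorems 1 and 2 apply to $\psi$.

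For $m=1$, write $a=\partial\check x/\partial x_0$. Equation (3) reads

$$E\{\psi^2\}=\frac{a^2}{J}+E\{(\psi-as/J)^2\}.$$

The UCRLB at the level $\gamma=(a-1)^2$, with unit weight, is $(1-|a-1|)_+^2/J$. It equals $a^2/J$ for $0\le a\le1$ and is strictly smaller otherwise. This proves the next result.

***Theorem 4:*** Suppose that Assumptions 1–3 and the differentiability conditions above hold, and that $J$ is nonsingular. If $D$ satisfies the constraint of Theorem 1 or 2, then the local PML estimator asymptotically attains that bound if and only if $\psi=Ks$ almost surely, with the corresponding $K$. For $m=1$, it attains the bound at its own level $\gamma=(a-1)^2$ if and only if $0\le a\le1$ and $v-E\{v\}$ is almost surely a constant multiple of $s$.

The scalar criterion is that of [3, Theorem 4], with the condition $a\ge0$ added. For $a<0$ the UCRLB is zero, whereas the expression used in [3] omits the positive part.

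## VII. Example

The equality condition is also easy to check for finite $N$. Let $y_1,\dots,y_N$ be iid Poisson with mean $x_0>0$, and take $R(x)=x$ and $\beta_N>0$. As is familiar for conjugate priors, the PML estimator over $x\ge0$ is linear:

$$\hat x=\frac{\sum_iy_i}{N+\beta_N}.$$

For the whole sample, $s=\sum_i(y_i-x_0)/x_0$ and $J=N/x_0$. With $\sqrt\gamma=\beta_N/(N+\beta_N)$, we find $D=-\sqrt\gamma$ and $e=(1-\sqrt\gamma)J^{-1}s$. By Theorem 2 with $S=1$, this estimator attains the UCRLB for every $N$.

## VIII. Conclusion

Both vector forms of the UCRLB follow from the identity (2), with the substitutions (4) and (8) giving the explicit formulas. In each case, equality holds exactly when the centered estimator is a specified linear function of the score. This one condition accounts for the optimality of the Tikhonov and shrunken estimators in the linear Gaussian model and, under the assumptions of Section VI, decides the asymptotic optimality of the PML estimator.

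## Appendix: Proof of Theorem 3

We use a standard fixed-point argument, in the spirit of Foutz [9]. By Taylor's formula and Assumptions 1 and 2, $E\{\ell(y;x)\}$ has gradient $E\{v\}$ at $\check x$. Hence $E\{v\}=\beta_0\nabla R(\check x)$.

The fixed points of $T(x)=x+A^{-1}\nabla PL(x)/N$ are the stationary points of $PL$. Put

$$h=T(\check x)-\check x=\frac1N\sum_{i=1}^N\psi(y_i)-\left(\frac{\beta_N}{N}-\beta_0\right)A^{-1}\nabla R(\check x).$$

Then $h\to0$ almost surely. By Assumption 3 and the central limit theorem, $\sqrt N\,h$ converges in distribution to $\mathcal N(0,E\{\psi\psi^*\})$.

The strong law gives $\varepsilon:=\|T'(\check x)\|\to0$ almost surely. Together with Assumption 1, it also gives a constant $L>0$ such that, almost surely for all large $N$,

$$\|T'(x)\|\le\varepsilon+L\|x-\check x\|$$

on the ball of that assumption. Inside this ball, choose a closed ball $U$ about $\check x$ of radius $\rho\le1/(4L)$.

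For large $N$, we have $\|T'\|\le1/2$ on $U$ and $\|h\|\le\rho/2$. Thus $T$ is a contraction of $U$ into itself. Its fixed point $\hat x$ satisfies $\|\hat x-\check x\|\le2\|h\|$, and

$$\|\hat x-\check x-h\|=\|T(\hat x)-T(\check x)\|\le2(\varepsilon+2L\|h\|)\|h\|=o(\|h\|).$$

Slutsky's lemma now gives the limiting distribution.

Finally, on $U$ the eigenvalues of $I-T'=-A^{-1}\nabla^2PL/N$ lie within $1/2$ of $1$. This matrix is similar to the symmetric matrix $-A^{-1/2}(\nabla^2PL)A^{-1/2}/N$, so $PL$ is strictly concave on $U$. The stationary point $\hat x$ is therefore its unique maximizer there. $\square$
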